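# A Well-Conditioned Covariance Estimator That Is Asymptotically Optimal among Equivariant Polynomials, up to a Sharp Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ledoit and Wolf showed, under moment conditions only, that one covariance estimator is asymptotically as accurate as the best linear combination of the identity and the sample covariance matrix. This paper determines how far such a guarantee extends to polynomials in the data. The $n$ observations are iid and centered and satisfy their eighth-moment condition, and the dimension $p$ is $O(n)$. The competitors are all rotation-equivariant matrix polynomials. Their coefficients are nonrandom but may be tuned to the true distribution, and they need not keep the sample eigenvectors.

We construct one estimator whose Frobenius risk asymptotically matches that of the best competitor of degree $(2-\varepsilon)\log n/\log\log n$, uniformly over distributions. If $p/n$ has a positive limit and the moment bound exceeds an absolute constant, no estimator does so at degree $(2+\varepsilon)\log n/\log\log n$. We also find the sharp constants for permutation-equivariant polynomials and under a stronger moment condition. When the smallest true eigenvalue stays away from zero, the estimator is asymptotically at least as well-conditioned as the true matrix. No independence between variables is assumed.

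**Keywords:** Condition number; Covariance matrix estimation; Equivariance; General asymptotics; Low-degree polynomials.

## 1 Introduction

Portfolio choice, generalized least squares and the method of moments all take a covariance matrix as input, often with a number of variables $p$ comparable to the number of observations $n$. The user seldom knows the structure of the matrix or the distribution of the data. Ledoit and Wolf (2000) gave a guarantee suited to this situation. Under moment conditions alone, their estimator is asymptotically as accurate as any linear combination of the identity $I$ and the sample covariance matrix $S$, even one chosen by someone who knows the truth. But these competitors form a space of dimension two.

Later work has enlarged the competition mainly by transforming the sample eigenvalues nonlinearly. See Ledoit and Péché (2011), Ledoit and Wolf (2012), Lam (2016), Ding, Li and Yang (2024), and Bodnar, Derumigny and Parolya (2026). The benchmark there keeps the sample eigenvectors, and the observations are typically linear images of independent variables. For other data this benchmark can be weak: Section 4 gives an example where every estimator with the sample eigenvectors is inconsistent, while ours is consistent. Other authors combine several targets (Lancewicki and Aladjem, 2014) or select from a finite list of estimators (Boileau et al., 2021).

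We admit as a competitor *every* polynomial in the data that has no preferred direction (rotation equivariance). More generally, we admit every polynomial that ignores the labels of the variables (permutation equivariance). The question is up to what degree a single estimator can match them all, for all distributions at once. The answer is a sharp threshold at degree
$$\kappa\,\frac{\log n}{\log\log n},$$
where $\kappa$ is given in Table 1.

| | Ledoit–Wolf moment condition ($\mathcal M_1$) | Eighth moments in all directions ($\mathcal M_2$) | Normal, bounded spectrum ($\mathcal M_3$) |
|---|---|---|---|
| Permutations | 1 | 2 | 4 |
| Rotations | 2 | 4 | |

*Table 1: The constant $\kappa$ when $p/n$ has a positive finite limit and the moment bound is large enough. The empty cell reduces to eigenvalue shrinkage, and no threshold is claimed for it.*

The estimator combines three known devices: the variance formula of Hoeffding (1948), linear aggregation on held-out data (Nemirovski, 2000), and the re-estimation of eigenvalues on held-out data (Abadir, Distaso and Žikeš, 2014; Lam, 2016). For the converse, we build distributions in which a polynomial just above the threshold can recognize individual coordinates. The idea of recognizing vertices through subgraph counts comes from graph matching (Barak et al., 2019; Mao et al., 2023). Low-degree polynomials serve as a benchmark for estimation in Schramm and Wein (2022), and equivariant ones in Semerjian (2024). Those papers study specified probability models, whereas here the distribution is unknown.

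Section 2 proves a finite-sample inequality. Section 3 establishes both sides of the threshold. Section 4 compares the estimator with existing ones and bounds its condition number. Section 5 concludes.

## 2 Analysis in Finite Sample

The columns $x_1,\dots,x_n$ of the $p\times n$ matrix $X$ are iid from a distribution $P$ with mean zero and covariance matrix $\Sigma$. Put $S=XX^t/n$ and $\|A\|^2=\operatorname{tr}(AA^t)/p$. The Euclidean norm of a vector is $|\cdot|$ and the operator norm is $\|\cdot\|_{\rm op}$. The *risk* of an estimator $T$ is $\math{E}\|T-\Sigma\|^2$. We use three models.

- $\mathcal M_1(K)$: the coordinates $y_i$ of $x_1$ in an eigenbasis of $\Sigma$ satisfy $p^{-1}\sum_i\mathrm E y_i^8\le K$. This is Assumption 2 of Ledoit and Wolf (2000).
- $\mathcal M_2(K)$: $\mathrm E(u^tx_1)^8\le K$ for every unit vector $u$.
- $\mathcal M_3(K)$: the normal distributions in $\mathcal M_2(K)$.

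Clearly $\mathcal M_3\subset\mathcal M_2\subset\mathcal M_1$. In $\mathcal M_1(K)$, Jensen's inequality gives
$$\mathrm E|x_1|^8\le Kp^4,\qquad \operatorname{tr}\Sigma^4\le Kp,\qquad \|\Sigma\|^2\le\sqrt K. \tag{1}$$
In this section $C$ denotes constants that depend only on $K$.

### 2.1 The Cost of Holding Out Observations

A *kernel of order $d$* is a measurable symmetric function $h$ of $d$ observations, with values in the symmetric $p\times p$ matrices. For $N\ge d$, let $U_N(h)$ be the average of $h$ over all $d$-subsets of $x_1,\dots,x_N$.

**Lemma 2.1** *For $d\le N\le n$ and every kernel $h$ of order $d$,*
$$\mathrm E\|U_N(h)-\Sigma\|^2\le\binom nd\binom Nd^{-1}\,\mathrm E\|U_n(h)-\Sigma\|^2 .$$

**Proof of Lemma 2.1** We may assume $U_n(h)\in L^2$. We first show by induction on $d$ that $h\in L^2$. The case $d=0$ is trivial.

Replace each subset of $x_1,\dots,x_d$ by independent copies, and form the alternating sum of the resulting values of $U_n(h)$. This sum is in $L^2$. Up to the factor $\binom nd^{-1}$, it equals $h(x_1,\dots,x_d)$ plus terms that each omit one of these arguments. Fix the copies by Fubini's theorem and symmetrize. This gives $h=h_1+U_d(h')$, with $h_1\in L^2$ and $h'$ of order $d-1$. Then $U_n(h')\in L^2$, so $h'$ and $h$ are in $L^2$.

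Hoeffding's formula now gives numbers $\sigma_j^2\ge0$, independent of $N$, such that
$$\mathrm E\|U_N(h)-\Sigma\|^2=\|\mathrm Eh-\Sigma\|^2+\sum_{j=1}^d\binom dj^2\binom Nj^{-1}\sigma_j^2 .$$
The ratio $\binom nj/\binom Nj$ is nondecreasing in $j$, and the lemma follows. □

The bound is multiplicative. It therefore survives arbitrarily large coefficients and arbitrary cancellations between terms.

### 2.2 A Bona Fide Estimator

Let $\mathcal H$ be a linear space of kernels of order $d\ge1$, with dimension at most $L\ge1$. Choose an integer $m\ge1$ with $8dm\le n$. Split the observations into groups of sizes $N=n-2m$, $m$ and $m$. Let $S'$ and $S''$ be the sample covariance matrices of the last two groups. Write $\Pi_V$ for the orthogonal projection onto a space $V$ of matrices.

1. From the first group, compute $V=\{U_N(h):h\in\mathcal H\}$.
2. Put $\widetilde\Sigma=\Pi_VS'$.
3. Order the eigenvectors of $\widetilde\Sigma$ by eigenvalue. Divide them into $B=\min(p,\lceil m^{1/4}\rceil)$ consecutive blocks whose sizes differ by at most one. With $E_1,\dots,E_B$ the corresponding projections, put
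$$\boxed{\ \widehat\Sigma=\sum_{b=1}^B\frac{\operatorname{tr}(E_bS'')}{\operatorname{tr}E_b}\,E_b .\ } \tag{2}$$

This estimator is positive semidefinite and does not involve $K$. The cost of Step 2 is controlled by
$$\Delta=p^{2/3}L^{1/3}/m\ \text{ in }\mathcal M_1(K),\qquad \Delta=L^{1/2}/m\ \text{ in }\mathcal M_2(K).$$

**Lemma 2.2** *For every fixed space $V$ of dimension at most $L$, $\mathrm E\|\Pi_V(S'-\Sigma)\|^2\le C\Delta$.*

**Proof of Lemma 2.2** The left side is at most $(mp)^{-1}\mathrm E\|\Pi_V(xx^t)\|_F^2$, where $x\sim P$ and $\|\cdot\|_F^2=p\|\cdot\|^2$. Let $z$ be a random vector and $\tilde z$ an independent copy. The second-moment operator of $zz^t$ has squared Hilbert–Schmidt norm $\mathrm E(z^t\tilde z)^4$. By Cauchy–Schwarz,
$$\mathrm E\|\Pi_V(zz^t)\|_F^2\le\{L\,\mathrm E(z^t\tilde z)^4\}^{1/2}.$$
In $\mathcal M_2$, take $z=x$ and use $\mathrm E(x^t\tilde x)^4\le\sqrt K\,\mathrm E|\tilde x|^4\le Kp^2$.

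In $\mathcal M_1$, take $z=x\mathbf 1\{|x|^2\le Mp\}$. Then $\mathrm E(z^t\tilde z)^4\le M^2p^2\operatorname{tr}\Sigma^2\le CM^2p^3$. The discarded part contributes at most $\mathrm E|x|^4\mathbf 1\{|x|^2>Mp\}\le Kp^2/M^2$. Choose $M=(p/L)^{1/6}$. □

**Theorem 2.1** *In either model,*
$$\mathrm E\|\widehat\Sigma-\Sigma\|^2\le\inf_{h\in\mathcal H}\mathrm E\|U_n(h)-\Sigma\|^2+C\Big(\frac{dm}n+\Delta+m^{-1/16}\Big). \tag{3}$$
*Moreover, there is a random matrix $\overline\Sigma$ with all its eigenvalues in $[\lambda_{\min}(\Sigma),\lambda_{\max}(\Sigma)]$ such that*
$$\mathrm E\|\widehat\Sigma-\overline\Sigma\|_{\rm op}^2\le Cm^{-1/2}. \tag{4}$$

**Proof of Theorem 2.1** Call the infimum $R$. Taking $h=0$ shows that $R\le\sqrt K$. By Pythagoras,
$$\|\widetilde\Sigma-\Sigma\|^2=\min_{h\in\mathcal H}\|U_N(h)-\Sigma\|^2+\|\Pi_V(S'-\Sigma)\|^2 .$$
The factor in Lemma 2.1 is at most $e^{4dm/n}\le1+8dm/n$. Since $V$ is independent of $S'$, the two lemmas give
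$$\mathrm E\|\widetilde\Sigma-\Sigma\|^2\le R+C(dm/n+\Delta). \tag{5}$$

Let $W$ be the span of $E_1,\dots,E_B$, so that $\widehat\Sigma=\Pi_WS''$. Put $\overline\Sigma=\Pi_W\Sigma$. Its eigenvalues $\operatorname{tr}(E_b\Sigma)/\operatorname{tr}E_b$ lie in the stated interval. Each block has between $p/(2B)$ and $2p/B$ elements, and $W$ is independent of $S''$. Hence
$$\mathrm E\|\widehat\Sigma-\overline\Sigma\|_{\rm op}^2\le\frac{4B^2}{mp^2}\sum_b\mathrm E(x_n^tE_bx_n)^2\le\frac{4B^2}{mp^2}\,\mathrm E|x_n|^4\le Cm^{-1/2}.$$
This proves (4).

Let $f$ clip eigenvalues to $[0,M]$, with $M=m^{1/16}$. This map is a contraction for $\|\cdot\|$, and $\|f(\Sigma)-\Sigma\|\le\sqrt K/M$ by (1). The oscillations of the eigenvalues of $f(\widetilde\Sigma)$ over the blocks sum to at most $M$. So the squared distance from $f(\widetilde\Sigma)$ to $W$ is at most $2M^2/B$, and it is zero if $B=p$. Therefore
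$$\|\overline\Sigma-\Sigma\|\le\|\widetilde\Sigma-\Sigma\|+Cm^{-1/16}.$$
Finally, $\|\widehat\Sigma-\Sigma\|^2=\|\overline\Sigma-\Sigma\|^2+\|\widehat\Sigma-\overline\Sigma\|^2$. Combining this with (4) and (5) proves (3). □

### 2.3 Interpretations

The first interpretation is geometric. Linear shrinkage approximates the projection of $\Sigma$ onto a plane. Step 2 approximates its projection onto a data-dependent space of much higher dimension.

The second is a count of parameters. Suppose $p$ is of order $n$, and $m$ is slightly smaller than $n$. Then about $n$ coefficients can be learned in $\mathcal M_1$, or one per observation. About $n^2$ can be learned in $\mathcal M_2$, or one per entry of $X$. The next section shows that these counts locate the true limits.

## 3 Analysis under General Asymptotics

### 3.1 General Asymptotics

**Assumption 1** *The dimension $p=p_n$ satisfies $p/n\le K_1$ for a constant $K_1$.*

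**Definition 1** *Let $\mathcal G$ be the group of $p\times p$ orthogonal matrices ("rotations") or of permutation matrices. The class $\mathcal P_d(\mathcal G)$ consists of the $p\times p$ matrix-valued functions $T$ whose entries are polynomials of degree at most $d$ in the entries of $X$, and which satisfy $T(OX)=OT(X)O^t$ for all $O\in\mathcal G$. Put*
$$R_d(P)=\inf_{T\in\mathcal P_d(\mathcal G)}\mathrm E\|T-\Sigma\|^2 .$$

The infimum is taken separately for each $n$ and $P$, so the coefficients may use complete knowledge of $P$. For rotations, the class contains the powers of $S$. It also contains reweighted matrices such as $\sum_k|x_k|^2x_kx_k^t$, kernel-type matrices such as $\sum_{k,l}(x_k^tx_l)^3x_kx_l^t$, and their products, degree permitting. For permutations, it further contains $\operatorname{diag}(S)$, the matrix of ones, and entrywise products.

Write $\ell=\log n/\log\log n$, so that $\ell^\ell=n^{1+o(1)}$. A *case* is one of the five filled cells of Table 1. It consists of a group $\mathcal G$, a model $\mathcal M$ and a constant $\kappa$.

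**Lemma 3.1** *In each case, and for $1\le d\le n$, there is a space $\mathcal H$ of kernels of order $d$, not depending on $P$ or $K$, such that*
$$\inf_{h\in\mathcal H}\mathrm E\|U_n(h)-\Sigma\|^2\le R_d(P)\qquad\text{for all }P\in\mathcal M(K).$$
*For an absolute constant $C$, its dimension is at most $C^dd^{\,d/\kappa}$ in $\mathcal M_1$, and at most $C^dd^{\,2d/\kappa}$ in $\mathcal M_2$ and $\mathcal M_3$.*

The proofs for Sections 3 and 4 are in Appendix A.

### 3.2 Optimality Property of the Estimator

**Theorem 3.1** *Let Assumption 1 hold. Fix a case, $K$ and $\varepsilon\in(0,1)$. Define $\widehat\Sigma$ by (2), with $d=\lfloor(1-\varepsilon)\kappa\ell\rfloor$, the space $\mathcal H$ of Lemma 3.1, and $m=\lfloor n^{1-\varepsilon/6}\rfloor$. Then, for all large $n$,*
$$\sup_{P\in\mathcal M(K)}\Big\{\mathrm E\|\widehat\Sigma-\Sigma\|^2-R_d(P)\Big\}\le Cn^{-\varepsilon/20},$$
*where $C$ depends only on $K$, $K_1$ and $\varepsilon$.*

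Quadratic forms in the observations need not concentrate, and the spectrum of $S$ need not converge. Assumption 3 of Ledoit and Wolf, which concerns products of four distinct variables, is not needed.

### 3.3 The Limit of Optimality

**Theorem 3.2** *Let $p/n\to c\in(0,\infty)$, and let $K$ exceed a suitable absolute constant. There is $\rho>0$, depending only on $c$, with the following property. In each case, if $d\ge(1+\varepsilon)\kappa\ell$ for a fixed $\varepsilon>0$, then*
$$\liminf_{n\to\infty}\ \inf_{T}\ \sup_{P\in\mathcal M(K)}\Big\{\mathrm E\|T-\Sigma\|^2-R_d(P)\Big\}\ge\rho ,$$
*where the infimum is over all estimators. The supremum may be restricted to distributions that satisfy Assumption 3 of Ledoit and Wolf and whose covariance eigenvalues lie in $[1/3,3]$.*

The distributions used in the proof are artificial, and they serve to locate the limit of a uniform guarantee. Each carries a public addressing system that lets a polynomial single out any given coordinate. The polynomial can then write into its output information about $\Sigma$ that the sample does not contain.

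## 4 Comparison with Other Estimators

In this section $\widehat\Sigma$ is the estimator of Theorem 3.1 for permutations and $\mathcal M_1$, with $\varepsilon=1/2$. It is the same estimator in all the comparisons.

### 4.1 Results

Linear shrinkage has degree two. Under the assumptions of Ledoit and Wolf, their Theorem 3.2 and our Theorem 3.1 therefore show that $\widehat\Sigma$ is asymptotically at least as accurate as their estimator.

For nonlinear shrinkage, recall a result of Ledoit and Péché (2011, Theorem 4). Let $X=\Sigma^{1/2}Z$, where $Z$ has iid standardized entries with a fixed distribution, here taken sub-Gaussian. Let $p/n\to c\in(0,\infty)\setminus\{1\}$. Let the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, with limiting distribution $H$. Then the spectral distribution of $S$ has a limit $F$, and there is a bounded function $\delta$ such that, almost surely,
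$$p^{-1}\operatorname{tr}\{\Sigma f(S)\}\to\int f\delta\,dF$$
for polynomials $f$. The optimal nonlinear shrinkage loss is $R^*=\int t^2dH-\int\delta^2dF$.

**Theorem 4.1**

*(i) In the setting just described, $\limsup\mathrm E\|\widehat\Sigma-\Sigma\|^2\le R^*$.*

*(ii) Suppose that Assumption 1 holds, the data are normal, and $\max_i\sum_j|\Sigma_{ij}|$ is bounded. Then $\mathrm E\|\widehat\Sigma-\Sigma\|^2\to0$.*

*(iii) Let $p=2q$ and $p/n\to c\in(0,1)$. Let $z$ be uniform on the sphere of radius $\sqrt q$ in $\mathbb R^q$. Let each observation be $O(z,0)$ or $O(z,z)$ with equal probabilities, where $O$ is an unknown rotation. Then $\mathrm E\|\widehat\Sigma-\Sigma\|^2\to0$. In contrast, with probability tending to one, every matrix that commutes with $S$ has loss at least a positive constant.*

Part (ii) is the kind of result usually obtained by thresholding (Bickel and Levina, 2008). Part (iii) describes two regimes with different principal subspaces. There, even an oracle that knows $\Sigma$ cannot succeed by adjusting the sample eigenvalues.

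### 4.2 Condition Number

Ledoit and Wolf bound the condition number of their estimator when the normalized variables are cross-sectionally iid. Their simulations suggest that it is smaller than the true condition number. For $\widehat\Sigma$, an asymptotic version of this stronger property holds with no independence.

**Theorem 4.2** *Let Assumption 1 hold and let $P\in\mathcal M_1(K)$, with $\lambda_{\min}(\Sigma)$ bounded away from zero. Then*
$$\frac{\lambda_{\max}(\widehat\Sigma)}{\lambda_{\min}(\widehat\Sigma)}\le\{1+o_P(1)\}\,\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)} .$$

This follows at once from (4) and Weyl's inequality. It applies also when $p>n$.

## 5 Conclusions

In the moment model of Ledoit and Wolf, distribution-free optimality among rotation-equivariant polynomials extends from degree two to degree $(2+o(1))\log n/\log\log n$, and no further. The estimator that attains it can abandon the sample eigenvectors when this is profitable, and it remains well-conditioned.

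Two limitations should be noted. First, Ledoit and Wolf also allow their two coefficients to be random and chosen with hindsight. Our benchmark has nonrandom coefficients, and the proof gives the hindsight version only for statistics computed from the first $n-2m$ observations. Second, direct computation of $\widehat\Sigma$ takes $n^{O(d)}$ operations, and we report no simulations. Theorem 2.1 applies to any smaller space of kernels, and finding small spaces that capture most of the gain is a natural next step.

## Appendix

## A Proofs of the Technical Results

### A.1 Proof of Lemma 3.1 and Theorem 3.1

Averaging $T$ over permutations of the observations, and with its transpose, preserves $\mathcal P_d(\mathcal G)$ and does not increase the risk. After averaging, $T$ is a sum of terms
$$\sum_{k_1,\dots,k_v\text{ distinct}}\Phi\big(x_{k_1}^{\otimes j_1}\otimes\cdots\otimes x_{k_v}^{\otimes j_v}\big),\qquad j_i\ge1,\quad j=j_1+\dots+j_v\le d,$$
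where $\Phi$ is linear and matrix-valued. Each term is a U-statistic of order $d$. There are at most $2^{d+1}$ sequences $(j_1,\dots,j_v)$.

By averaging over $\mathcal G$, we may take $\Phi$ to be an invariant tensor of order $j+2$. For permutations, such tensors are spanned by the equality patterns of $j+2$ indices. For rotations, they are spanned by the pairings of the indices (Weyl, 1939). The resulting dimensions are at most $C^dd^d$ and $C^dd^{d/2}$, respectively. This settles four cases.

For normal data, $XO$ has the law of $X$ for every $n\times n$ rotation $O$. Averaging $T(XO)$ over $O$ does not increase the risk. By the same theorem of Weyl, the average is a permutation-equivariant polynomial in $S$ of degree at most $d/2$.

A monomial of degree $j$ in $S$, together with the two output indices, has $2j+2$ index positions. Order them so that equal indices are consecutive. There are at most $2^{2j+1}$ ways to cut the sequence, $(2j+2)^2$ choices of the output positions, and $(2j)^j$ pairings of the rest. So the dimension is at most $C^dd^{d/2}$. Choosing a kernel for each basis element proves the lemma.

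In Theorem 3.1, the lemma gives $L\le n^{1-\varepsilon+o(1)}$ in $\mathcal M_1$ and $L\le n^{2(1-\varepsilon)+o(1)}$ otherwise. Both $\Delta$ and $dm/n$ are then at most $n^{-\varepsilon/6+o(1)}$. Also $m^{-1/16}=O(n^{-5/96})$. Now apply (3). □

### A.2 Proof of Theorem 3.2

**Step 1: A graph.** Fix an integer $b\ge5$, to be taken large in terms of $\varepsilon$. Put
$$s=\lceil\ell/b\rceil,\qquad v=\lceil\ell/(2b-4)\rceil,\qquad q=\lceil\sqrt p\,\rceil,\qquad r=\binom sb=\ell^{\,b+o(1)}.$$
We define a graph on $\{1,\dots,p\}$, with adjacency matrix $A$ and four kinds of vertices.

- There is a path $w_1,\dots,w_{2s}$. Its $s$ even-numbered vertices are the *references*.
- There are $r$ *addresses*. Each is joined to a different set of $b$ references.
- There are $2q$ *keys*. Each is joined to $v$ addresses, and misses at least 100 of the addresses of any other key.
- The remaining $p-O(\sqrt p)$ vertices are *targets*. Each is joined to a different pair of keys, one from the first $q$ and one from the last $q$.

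The addresses of the keys can be chosen greedily. There are at least $(r/v)^v=n^{(b-1)/(2b-4)+o(1)}$ sets of $v$ addresses, and this exponent exceeds $1/2$. Each choice excludes at most $100(rv)^{100}=n^{o(1)}$ sets.

Give $w_1$ color 1, and give $w_t$ color $2+(t\bmod4)$ for $t\ge2$. Give addresses, keys and targets the colors 6, 7 and 8. Call references and keys *left* vertices, and the others *right* vertices. Every edge joins the two sides, and the color determines the side. The only neighbor of $w_{t-1}$ with the color of $w_t$ is $w_t$.

**Step 2: Selecting a target.** Let $G$ be a symmetric array on a finite index set, and let $\chi_1,\dots,\chi_8$ be functions on that set. For $\mathbf j=(j_1,\dots,j_{2s})$, an address $a$, a key $y$ and a target $u$, define
$$\begin{aligned}
\pi(\mathbf j)&=\prod_{t}\chi_{\operatorname{col}(w_t)}(j_t)\prod_{t<2s}G(j_t,j_{t+1})^{100},\\
F_a(\mathbf j,i)&=\sum_h\chi_6(h)\,G(h,i)\prod_{t:\,w_t\sim a}G(h,j_t),\\
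F_y(\mathbf j,i)&=\sum_h\chi_7(h)\,G(h,i)^{100}\prod_{\text{addresses }a\sim y}F_a(\mathbf j,h),\\
F_u(i)&=\chi_8(i)\sum_{\mathbf j}\pi(\mathbf j)\prod_{\text{keys }y\sim u}F_y(\mathbf j,i).
\end{aligned}$$
Each monomial of $F_u(i)$ has
$$100(2s+1)+2v(b+1)=(1+O(1/b))\,\ell\ \text{ factors }G,\quad\text{and}\quad O(\ell/b)\ \text{ factors }\chi. \tag{6}$$

**Lemma A.1** *(a) Suppose that some indices are designated as copies of vertices. Suppose that $\chi_\gamma$ is supported on the copies of vertices of color $\gamma$, and that $G$ agrees with $A$ between copies of left and right vertices. Let $Z_w$ be the sum of $\chi_{\operatorname{col}(w)}$ over the copies of $w$. Then $F_u(i)=0$ unless $i$ is a copy of $u$. In that case $F_u(i)/\chi_8(i)$ is a product of $2s+2v+2$ factors $Z_w$, with no $w$ a target.*

*(b) Suppose that the index set is the vertex set, that $|G(i,j)-A_{ij}|\le\eta:=n^{-1/7}$, and that $|\chi_\gamma(i)-\mathbf 1\{\operatorname{col}(i)=\gamma\}|\le n^{-20}$. Then, uniformly, $F_u(u)=1+o(1)$ and $F_u(i)=O(n^{-8})$ for $i\ne u$.*

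**Proof of Lemma A.1** In (a), $\pi(\mathbf j)\neq0$ forces $j_t$ to be a copy of $w_t$, successively in $t$. The summation index in $F_a$ must then be a copy of $a$. Next, the one in $F_y$ must be a copy of $y$. Finally, $i$ must be a copy of $u$.

In (b), we have $|F_a|\le2r$ and $|F_y|\le4q(2r)^v\le n^{3/2}$ for all arguments. Consider the sequences $\mathbf j\ne(w_1,\dots,w_{2s})$. The choices at the first wrong position have total absolute weight at most $2s\eta^{100}+2pn^{-20}\le n^{-14}$. Each later position contributes a factor of at most $2s$, and $(2s)^{2s}=n^{2/b+o(1)}$. So these sequences contribute $O(n^{-10})$ to $F_u(i)$.

For the correct sequence, $F_a(\mathbf j,h)=A_{ah}+O(r\eta)$, because every other address misses a reference of $a$. The product over $a\sim y$ is therefore $1+o(1)$ at $h=y$. It is $O((r\eta)^{100})$ at every other key, and $O(1)$ everywhere. Hence
$$F_y(\mathbf j,i)=(1+o(1))\,G(y,i)^{100}+O(n^{-13}).$$
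Every other target misses one of the two keys of $u$, and $\chi_8$ suppresses the vertices that are not targets. □

**Step 3: Hidden signs.** The next lemma is a form of Assouad's (1983) lemma. Write $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance.

**Lemma A.2** *Let $\xi$ be a vector of independent uniform signs. Suppose $H^2(P_\xi,P_{\xi'})\le\omega$ whenever $\xi$ and $\xi'$ differ in one entry. Then every estimator based on $n$ observations from $P_\xi$ satisfies $\mathrm E(\hat\xi_j-\xi_j)^2\ge1-n\omega$ for each $j$.*

**Proof of Lemma A.2** Reveal the other signs, and let $f_\pm$ be the two densities of the sample. The Bayes risk is
$$1-\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\ \ge\ 1-\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\ \ge\ 1-n\omega .\qquad□$$

Fix $\alpha\in(0,1/6]$. In $\mathcal M_2$ and $\mathcal M_3$ there is one sign for each pair of targets. Let $W$ be symmetric, with entries $\xi_{uu'}/\sqrt p$ for distinct targets and zeros elsewhere. Then $\|W\|^2\to1$. Call $\xi$ *good* if $\|W\|_{\rm op}\le3$, which has probability tending to one (Bai and Silverstein, 2010).

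Let $\overline W$ be $W$ with its eigenvalues clipped to $[-3,3]$. Changing one sign moves $\alpha\overline W$ by at most $8\alpha^2/p$ in squared Frobenius norm. Centered normal laws with spectra in $[1/3,3]$ whose covariances differ by this much have $H^2\le C\alpha^2/p$. Here and below, $C$ is absolute.

**Step 4: The normal case.** Let $P_\xi$ be normal with covariance
$$\Sigma=D+p^{-1/3}A+\alpha\overline W .$$
Here $D$ is diagonal, with entry $1$ for targets and a different fixed value in $(1,2]$ for each other color.

A bipartite graph whose two sides have maximal degrees $d_1,d_2$ has adjacency norm at most $\sqrt{d_1d_2}$. Applying this to each layer of the graph gives $\|A\|_{\rm op}\le p^{1/4+o(1)}$. So the spectrum of $\Sigma$ lies in $[1/3,3]$, and $\|\Sigma-I-\alpha W\|\to0$ for good $\xi$.

Take $G(i,j)=p^{1/3}S_{ij}$ for $i\ne j$, and $G(i,i)=0$. Let $\chi_\gamma(i)$ be a fixed polynomial in $S_{ii}$. Choose it equal to 1 at the value of color $\gamma$ and to 0 at the other seven values, with its first 50 derivatives vanishing at all eight.

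Except with probability $\exp(-n^{0.01})$, we have $\max_{ij}|S_{ij}-\Sigma_{ij}|\le n^{-0.49}$. For good $\xi$, Lemma A.1(b) then applies. Define
$$T_{ij}=\mathbf 1\{i=j\}+\alpha\sum_{u,u'}W_{uu'}F_u(i)F_{u'}(j).$$
This polynomial is permutation-equivariant, and by (6) its degree is $(4+O(1/b))\ell$. On the event above, $\|T-\Sigma\|\to0$. The complement is negligible by Cauchy–Schwarz, since $\mathrm E\|T\|^4\le\exp(O(\log^2n))$. Thus the risk of $T$ tends to zero, uniformly over good $\xi$.

**Step 5: Marking the coordinates in the other four cases.** Let $e_1,\dots,e_p$ be the coordinate vectors. We attach to each vertex $w$ a vector $g_w$ with $|g_w|^2=5^{\operatorname{col}(w)}p$.

- For a right vertex, $g_w$ is a positive multiple of $e_w$.
- For a left vertex, $g_w$ is $\sum_{i\sim w}e_i$ plus a multiple of $e_w$.

For each right color $\gamma$ we add a *marker*. It is a positive multiple of the indicator vector of that color, with squared norm $5^{8+\gamma}p$.

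Put $\tau=p^{-20}$, and define a distribution $Q$ as follows. With probability $1/2$, pick the vector of a uniformly chosen target. Otherwise pick one of the $O(\sqrt p)$ other vectors uniformly. Multiply the result by $\tau$ with probability $2/3$, and by $-2\tau$ otherwise. Then $Q$ is centered, has negligible covariance, and does not involve $\xi$.

Each $P_\xi$ below will be $Q/4$ plus a measure carried by $\{|x|^2\in\{0,2p\}\}$. So $|x|^2$ takes a bounded number of values. The indicator of each value is, on the support, a polynomial of bounded degree. In particular, we can select exactly the observations $\tau g_w$ of any given color, or those equal to $\tau$ times a given marker.

Let $N_g$ count the observations equal to $\tau g$. When $g$ does not belong to a target, $\mathrm EN_g$ is at least of order $\sqrt n$. By Bernstein's and Hölder's inequalities, a product of $O(\ell)$ such ratios $N_g/\mathrm EN_g$ tends to 1 in $L^4$, uniformly over the choice of factors. We write $Y_u$ for products of this kind.

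*Rotations.* Index by observations, and regard an observation $\tau g_w$ as a copy of $w$. Let $\chi_\gamma$ be the selector of color $\gamma$, divided by the expected count of one vertex of that color. Take $G(k,l)=x_k^tx_l$. Between copies on opposite sides this is $A$, up to a constant that depends on the colors and that we absorb into $F_u$. Put
$$f_u=\sum_kF_u(k)\,x_k,\qquad D_u=\sum_kF_u(k)\,x_kx_k^t .$$
By Lemma A.1(a), after rescaling by constants,
$$f_u=V_uY_u\,e_u,\qquad D_u=V_uY_u\,e_ue_u^t, \tag{7}$$
where $V_u=N_{g_u}/\mathrm EN_{g_u}$. Both are rotation-equivariant, with degree $(2+O(1/b))\ell$. Since $\mathrm EN_{g_u}\to1/(12c)$, any two of these counts are asymptotically independent Poisson variables, with convergence of moments. So $\mathrm EV_u=1$ and $\mathrm EV_u^2\to1/t$, where $t=1/(1+12c)$.

*Permutations.* Index by observations and coordinates together. The copies of a left vertex $w$ are the observations $\tau g_w$, and $\chi_\gamma$ is as before for left colors. The copy of a right vertex is the corresponding coordinate. For a right color $\gamma$, let $\chi_\gamma(i)$ be a constant multiple of the sum of $X_{ik}$ over the selected marker observations $k$. The constant is chosen so that
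$$\chi_\gamma(i)=\mathbf 1\{\operatorname{col}(i)=\gamma\}\,N_g/\mathrm EN_g ,$$
where $g$ is the marker of $\gamma$. Take $G(k,i)=X_{ik}/\tau$ between observation $k$ and coordinate $i$, and zero otherwise.

Put $f_u=(F_u(i))_{i\le p}$ and $D_u=\operatorname{diag}(f_u)$. These are permutation-equivariant, with degree $(1+O(1/b))\ell$. Lemma A.1(a) gives (7) with $V_u=1$. In this case set $t=1$.

**Step 6: The model $\mathcal M_2$.** Let $z$ be centered normal with covariance $I+\alpha\overline W$. Let $P_\xi$ be the mixture of $Q$, the point zero, and the law of $\sqrt2\operatorname{sign}(z)$, with weights $1/4$, $1/4$ and $1/2$. By data processing, changing one sign costs $H^2\le C\alpha^2/p$.

To check the moments, write $z=z'+z''$ with independent summands and $z''\sim N(0,I/2)$. Given $z'$, the entries of $\operatorname{sign}(z)$ are independent and bounded. For a unit vector $a$, the conditional mean of $a^t\operatorname{sign}(z)$ is a centered, $C$-Lipschitz function of a standard normal vector. Hoeffding's inequality and Gaussian concentration give $P_\xi\in\mathcal M_2(C)$.

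For good $\xi$, the arcsine formula gives
$$\Sigma=I+\beta W+O(\tau),\qquad\beta=\frac2\pi\sqrt p\,\arcsin\frac{\alpha}{\sqrt p}\to\frac{2\alpha}\pi ,$$
with the error in operator norm. Define
$$T=I+t^2\beta\sum_{u,u'}W_{uu'}f_uf_{u'}^t .$$
Its degree is $(\kappa+O(1/b))\ell$. By (7), its risk is
$$\beta^2\,\mathrm E(1-t^2V_uV_{u'})^2+o(1)=\beta^2(1-t^2)+o(1).$$

**Step 7: The model $\mathcal M_1$.** Now there is one sign for each target. Put $\theta_u=1+\alpha\xi_u$ for targets, and $\theta_i=1+\alpha$ for the other coordinates. Call $\xi$ good if each of the two values occurs at least $p/3$ times.

In each eigenspace of $\operatorname{diag}(\theta)$, choose a discrete cosine basis. For good $\xi$, all entries of these vectors are at most $\sqrt{6/p}$ in absolute value. Let $\Sigma$ have this eigenbasis and distinct eigenvalues, with $\|\Sigma-\operatorname{diag}(\theta)\|_{\rm op}\le\tau$.

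Start from $Q/4$. For each $i$, add mass $(1-p^{-10})\theta_i/(2p)$, shared equally by the points $\pm\sqrt{2p}\,e_i$. The difference between $\Sigma$ and the second-moment matrix so far is positive definite, with trace at most $2p^{-9}$. Supply this difference by symmetric atoms of norm $\sqrt{2p}$ along its eigenvectors. They have total mass at most $p^{-10}$. Put the remaining mass, which is at least $1/8$, at zero. This defines $P_\xi$, with covariance exactly $\Sigma$.

For good $\xi$, all atoms except those of total mass at most $p^{-10}$ have bounded coordinates in the eigenbasis. The exceptional atoms have norm $\sqrt{2p}$. So $P_\xi\in\mathcal M_1(C)$.

Changing one sign moves mass at most $\alpha/p$ between zero and a pair of atoms whose mass is of order $1/p$. It also alters the exceptional atoms. Hence $H^2\le C\alpha^2/p$ for large $p$. The polynomial
$$T=I+t\alpha\sum_u\xi_uD_u$$
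has degree $(\kappa+O(1/b))\ell$. Its risk is $\alpha^2\mathrm E(1-tV_u)^2+o(1)=\alpha^2(1-t)+o(1)$.

**Step 8: Conclusion.** Put $\beta=\alpha$ in Steps 4 and 7, and take $b$ large. In every case we have shown, uniformly over good $\xi$, that
$$R_d(P_\xi)\le\beta^2\{1-(1+12c)^{-2}\}+o(1).$$

Now take any estimator. Rescale the entries of it that correspond to the signs, and clip them to $[-1,1]$, to obtain estimates $\hat\xi_j$. For good $\xi$, its loss is at least $\beta^2$ times the average of $(\hat\xi_j-\xi_j)^2$, up to $o(1)$. This average is bounded, so the signs that are not good are negligible. By Lemma A.2, the mean risk over good $\xi$ is at least
$$\beta^2(1-C\alpha^2/c)-o(1).$$
Choose $\alpha$ with $C\alpha^2/c\le\frac12(1+12c)^{-2}$. The difference of the two displays is then at least a positive constant $\rho$.

For good $\xi$, all these covariance matrices have spectrum in $[1/3,3]$. It remains to check Assumption 3 of Ledoit and Wolf. When $p/n\to c$, it requires that $p^{-4}\sum(\mathrm Ey_iy_jy_ky_l)^2\to0$, the sum being over distinct indices. The sum over all indices equals $\mathrm E(x_1^tx_2)^4$. This is $O(p^2)$ in $\mathcal M_2$, and at most $(2p)^2\operatorname{tr}\Sigma^2=O(p^3)$ in Step 7. □

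### A.3 Proof of Theorem 4.1

Each setting lies in $\mathcal M_1(K)$ for some $K$, and $d\to\infty$. By Theorem 3.1, it suffices to exhibit suitable equivariant polynomials of fixed degree. For the Marčenko–Pastur law we refer to Bai and Silverstein (2010).

(i) All moments of $\|S\|_{\rm op}$ are bounded. So, for a polynomial $f$,
$$\mathrm E\|f(S)-\Sigma\|^2\to R^*+\int(f-\delta)^2dF .$$
Polynomials are dense in $L^2(F)$, because $F$ has compact support.

(ii) Let $M$ bound the absolute row sums. Apply $f(x)=x-x(1-x^2/M^2)^j$ to each entry of $S$. We have $\sum_k\{f(\Sigma_{ik})-\Sigma_{ik}\}^2\le M^2/\sqrt j$ for every $i$. Since $f'(x)=O(x^2)$ near zero,
$$\mathrm E\{f(S_{ik})-f(\Sigma_{ik})\}^2\le C_{j,M}\big(\Sigma_{ik}^4/n+n^{-3}\big).$$
The row sums of the right side tend to zero. So the upper limit of the risk is at most $M^2/\sqrt j$, and $j$ is arbitrary.

(iii) The construction below is rotation-equivariant, so we may take $O=I$. Put
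$$J_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad J_2=\begin{pmatrix}1&1\\1&1\end{pmatrix},$$
so that $\Sigma=\frac12(J_1+J_2)\otimes I_q$. The norm of an observation reveals its regime. Hence
$$S_1=\frac2n\sum_k\Big(2-\frac{|x_k|^2}q\Big)x_kx_k^t=J_1\otimes A_1,\qquad S_2=\frac2n\sum_k\Big(\frac{|x_k|^2}q-1\Big)x_kx_k^t=J_2\otimes A_2 .$$
The matrices $A_1$ and $A_2$ are independent given the regimes. Their spectral distributions tend to the Marčenko–Pastur law with ratio $c$, and all moments of their operator norms are bounded.

Since $c<1$, there is a polynomial $f$ with $f(0)=0$ that is uniformly as close to 1 as desired on the support of this law. Both $J_1$ and $J_2/2$ are projections, so
$$\tfrac12f(S_1)+f(S_2/2)=\tfrac12J_1\otimes f(A_1)+\tfrac12J_2\otimes f(A_2).$$
This equivariant polynomial has arbitrarily small limiting risk.

On the other hand, $S=(S_1+S_2)/2$ gives
$$\Sigma S-S\Sigma=\tfrac14(J_2J_1-J_1J_2)\otimes(A_1-A_2),$$
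and $q^{-1}\operatorname{tr}(A_1-A_2)^2\to2c$ in probability. If $T$ commutes with $S$, then
$$\|\Sigma S-S\Sigma\|\le2\|S\|_{\rm op}\,\|T-\Sigma\|.$$
Finally, $\|S\|_{\rm op}$ is at most a constant with probability tending to one. □

## References

Abadir, K. M., Distaso, W. and Žikeš, F. (2014). Design-free estimation of variance matrices. *Journal of Econometrics*, 181:165–180.

Assouad, P. (1983). Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences de Paris*, 296:1021–1024.

Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edition. Springer.

Barak, B., Chou, C.-N., Lei, Z., Schramm, T. and Sheng, Y. (2019). (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. *Advances in Neural Information Processing Systems*, 32.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics*, 36:2577–2604.

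Bodnar, T., Derumigny, A. and Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.

Boileau, P., Hejazi, N. S., van der Laan, M. J. and Dudoit, S. (2021). Cross-validated loss-based covariance matrix estimator selection in high dimensions. arXiv:2102.09715.

Ding, X., Li, Y. and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Annals of Statistics*, 44:928–953.

Lancewicki, T. and Aladjem, M. (2014). Multi-target shrinkage estimation for covariance matrices. *IEEE Transactions on Signal Processing*, 62:6380–6390.

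Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, 151:233–264.

Ledoit, O. and Wolf, M. (2000). A well-conditioned estimator for large dimensional covariance matrices. Working Paper 00-76, Universidad Carlos III de Madrid. Published in *Journal of Multivariate Analysis*, 88:365–411 (2004).

Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Annals of Statistics*, 40:1024–1060.

Mao, C., Wu, Y., Xu, J. and Yu, S. H. (2023). Random graph matching at Otter's threshold via counting chandeliers. *Proceedings of the 55th ACM Symposium on Theory of Computing*.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics*, 1738. Springer.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50:1833–1858.

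Semerjian, G. (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials. *Journal of Statistical Physics*, 191.

Weyl, H. (1939). *The Classical Groups*. Princeton University Press.
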